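\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Entropy and the Limits of Weak Assumption Inference\\ for Non-stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much non-stationarity is compatible with exact inference for the average of a weakly dependent time series. Given a moment bound and a bound on the $\theta$-dependence coefficients, we construct one variance estimator that is conservative for every trend and consistent for every trend of zero Kolmogorov--Sinai entropy. No model, smoothness class or rate is specified for the trend, and the variances and dependence may change arbitrarily over time. The entropy condition is sharp: the variance can be estimated consistently for all series driven by a given ergodic system if and only if that system has zero entropy.

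When the entropy is positive, the same estimator attains the smallest limit available to a conservative estimator. For bounded data with $\theta$-coefficients of order $r^{-a}$, we show that the worst-case excess variance at entropy $h$ is $h^{\min\{(a-1)/(a+1),\,2/3\}}$, up to logarithms. We also give a block multiplier bootstrap that is centered at online forecasts, and we obtain valid intervals for regression coefficients after sample splitting with no restriction on the trend.
\end{abstract}

\section{Introduction}

Lunde \cite{lunde} showed that inference after sample splitting is possible for weakly dependent data without stationarity. One strong restriction remains in that theory. Its bootstrap requires a constant mean, and the effect of an unknown trend is posed as an open question \cite[Remark 1]{lunde}. The restriction is serious for regression, where the averaged quantities are products whose means move whenever the design or the coefficients do. Suppose the response is $\pm X_t+\varepsilon_t$, with the sign changing in the middle of the inference set. All variables can have mean zero, yet the block multiplier variance grows in proportion to the block length.

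Some restriction is unavoidable, since a sufficiently irregular trend looks like noise. The known positive results treat particular kinds of regularity, such as smoothness, periodicity or a limited number of breaks. We show that the property behind these cases is zero entropy, that a single procedure handles all trends with this property, and that it marks the boundary of what is possible (Theorem \ref{thm:entropy}). Beyond the boundary, we identify the best conservative variance (Theorem \ref{thm:bound}) and find how fast it separates from the true variance as the entropy grows (Theorem \ref{thm:price}).

\subsection{Problem Setup}

We observe $Y_1,\dots,Y_n$ from a real-valued process $(Y_t)_{t\in\mathbb Z}$ with law $P$. The law belongs to a class $\cC$, defined below, and may depend on $n$. We call a sequence $(P_n)$ in $\cC$ an \emph{array}; finite rows are padded with zeros. Write
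\[
\mu_t(P)=\E_PY_t,\qquad \bar\mu_n=\frac1n\sum_{t=1}^n\mu_t,\qquad \sigma_n^2(P)=\frac1n\Var_P\Big(\sum_{t=1}^nY_t\Big).
\]
The sequence $(\mu_t)$ is the \emph{trend}, and $\bar\mu_n$ is the target. Regression is reduced to this case in Section \ref{sec:reg}. Let $z$ be the $1-\alpha/2$ quantile of the standard Normal distribution.

\begin{definition}[Validity]
An estimator $\widetilde V_n$ is \emph{conservative} if $\widetilde V_n\ge\sigma_n^2(P_n)-o_P(1)$ for every array. It is \emph{consistent} for an array if $\widetilde V_n-\sigma_n^2(P_n)=o_P(1)$. An interval for $\bar\mu_n$ is \emph{honest} if its coverage is at least $1-\alpha-o(1)$ for every array with $\liminf\sigma_n^2>0$.
\end{definition}

\subsection{Notions of Dependence and Non-stationarity}

Fix $q\in(2,\infty]$ and a non-increasing sequence $\theta_r\ge0$. Put $\gamma_r=\theta_r^{(q-2)/(q-1)}$, with $\gamma_r=\theta_r$ if $q=\infty$, and assume throughout that $\sum_r\gamma_r<\infty$. Constants $c,C>0$ depend only on $(q,\theta)$ unless stated otherwise. Let $\cF_t=\sigma(Y_s:s\le t)$. We use $\theta$-dependence as in \cite{ddllp}, with Lipschitz constants taken for the distance $\sum_i|y_i-y_i'|$.

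\begin{definition}[The class $\cC$]
A law belongs to $\cC=\cC(q,\theta)$ if $\sup_t\|Y_t\|_q\le1$ and
\begin{equation}\label{eq:theta}
|\Cov(F,G(Y_{t_1},\dots,Y_{t_k}))|\le k\,\theta_r\,\|F\|_\infty\Lip(G)
\end{equation}
whenever $F$ is bounded and $\cF_t$-measurable, $G$ is Lipschitz, and $t+r\le t_1<\dots<t_k$.
\end{definition}

Every sequence in $[-1,1]$ is the trend of some law in $\cC$. The class is weakly compact (Lemma \ref{lem:basic}), and time acts on it by the shift $S$, where $SP$ is the law of $(Y_{t+1})$ under $P$. Stationary laws are the fixed points of $S$. We describe the non-stationarity of any other law by the statistics of its orbit.

\begin{definition}[Profiles]
A \emph{profile} is an $S$-invariant probability measure $\pi$ on $\cC$. An array \emph{has profile} $\pi$ if $\pi_n(P_n)=n^{-1}\sum_{t=1}^n\delta_{S^tP_n}$ converges weakly to $\pi$. We set
\[
V(\pi)=\int\Big\{\Var_P(Y_0)+2\sum_{r\ge1}\Cov_P(Y_0,Y_r)\Big\}\,d\pi(P),\qquad Q_\pi=\int P\,d\pi(P).
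\]
\end{definition}

By compactness, every array has a profile along a subsequence, so nothing is being assumed. Along that subsequence $\sigma_n^2\to V(\pi)$, by Lemma \ref{lem:basic}. The stationary law $Q_\pi$ gives the limiting frequencies of finite patterns in the data.

\begin{definition}[Entropy of the trend]
Let $h(\pi)$ be the Kolmogorov--Sinai entropy of the stationary process $(\mu_t(P))_t$ with $P\sim\pi$. That is, with $H$ denoting Shannon entropy,
\[
h(\pi)=\sup_{\epsilon>0}\lim_{N\to\infty}\frac1N H\big(\lfloor\mu_1/\epsilon\rfloor,\dots,\lfloor\mu_N/\epsilon\rfloor\big).
\]
An array has a \emph{zero-entropy trend} if $h(\pi)=0$ for each of its subsequential profiles.
\end{definition}

This is a property of the numbers $\mu_1(P_n),\dots,\mu_n(P_n)$ alone. It is the version for arrays of the completely deterministic sequences of ergodic theory \cite{weiss}.

\begin{example}[Zero-entropy trends]
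\leavevmode
\begin{enumerate}
\item Any trend with $\sum_{t<n}|\mu_{t+1}-\mu_t|=o(n)$, since the limiting trend process is constant in time. This covers continuous functions of $t/n$ and any $o(n)$ jumps.
\item $\mu_t=f(\phi_t)$, where $f$ is continuous and periodic and, for some fixed $k$, the absolute $k$th differences of $\phi$ tend to zero on average. The limit is a factor of a unipotent automorphism of a torus. This covers cycles of unknown or drifting frequency, and chirps.
\item $\mu_t=f(T^tx_n)$, where $f$ is continuous and $T$ is a continuous map of a compact metric space with zero topological entropy.
\item Continuous functions of finitely many zero-entropy trends, by subadditivity of entropy.
\end{enumerate}
\end{example}

\subsection{Related Work}

The upward bias of block bootstraps under heterogeneous means is analyzed by Gon\c calves and White \cite{gw}. Bachoc, Preinerstorfer and Steinberger \cite{bps} show that the variance cannot be estimated consistently when the means are unrestricted, even for independent data. Consistency is known for almost periodic structure \cite{syn}, and for piecewise smooth trends with a diverging number of breaks \cite{chan}. Palm and Nagler \cite{pn} give a general non-stationary multiplier bootstrap. It is conservative, and becomes consistent if a suitable estimator of the trend is supplied.

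Yap \cite{yap} characterizes and optimizes conservative estimators of the form $Y^\top AY$. Such estimators cannot give our results. Asymptotic unbiasedness for centered white noise forces $\operatorname{tr}A\to1$, whereas the bias $\mu^\top A\mu$ at the trend $\frac12\cos(\omega t+\phi)$ averages to $\operatorname{tr}A/8$ over frequency and phase.

Zero entropy has a history in signal recovery, going back to Furstenberg's work on disjointness and filtering \cite{furst}. The closest statistical result is due to McGoff and Nobel \cite{mn}, who show that fitting a given zero-entropy family separates a signal from i.i.d.\ noise. Recovering the trend is not enough for our problem. An error of size $\epsilon$ in the trend can add $b\epsilon^2$ to a variance estimated from blocks of length $b$, and zero entropy gives no rate for $\epsilon$. Moreover, we are given no family, and our noise is dependent and non-stationary.

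Several devices are borrowed. Maximizing over a confidence set for a nuisance parameter follows \cite{bb}, and our bound $V^*$ is an analog of the sharp variance bounds for randomized experiments \cite{agl}. Bounding a conditional mean by mutual information is familiar from \cite{rz}. Centering at an estimate computed from earlier data appears in \cite{mies,nbp}.

\section{Main Results}

\subsection{General Asymptotic Results}

Different profiles can produce the same pattern frequencies. This leads to the bound
\[
V^*(\pi)=\max\{V(\pi'):\pi'\text{ is a profile with }Q_{\pi'}=Q_\pi\},
\]
where the maximum is attained by compactness.

To estimate it, fix functions $f_j:\mathbb R^j\to[-1,1]$ with $\Lip(f_j)\le1$ whose expectations determine a stationary law. Rescaled sines and cosines of rational linear forms, suitably enumerated, will do. With empty sums and empty suprema equal to zero, define
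\begin{gather}
\bar f_j=\frac1n\sum_{t=0}^{n-j}f_j(Y_{t+1},\dots,Y_{t+j}),\qquad D_n(P)=\sum_{j\ge1}2^{-j}|\bar f_j-\E_P\bar f_j|,\notag\\
\widehat V_n=\sup\{\sigma_n^2(P):P\in\cC,\ D_n(P)<n^{-1/4}\}.\label{eq:vhat}
\end{gather}
Thus $\widehat V_n$ is the largest variance compatible with the observed pattern frequencies. It is lower semicontinuous in the data, hence measurable.

\begin{theorem}[Efficiency Bound]\label{thm:bound}
\leavevmode
\begin{enumerate}
\item[(a)] $\sup_{P\in\cC}P(\widehat V_n<\sigma_n^2(P))\le Cn^{-1/4}$, and the interval $\bar Y_n\pm z(\widehat V_n/n)^{1/2}$ is honest.
\item[(b)] If an array has profile $\pi$, then $\widehat V_n\le V^*(\pi)+o_P(1)$.
\item[(c)] Let $\pi$ be ergodic. Then $\pi$-almost every $P$, viewed as a constant array, has profile $\pi$. For every conservative $\widetilde V_n$ and every $\epsilon>0$,
\[
\int P\big(\widetilde V_n<V^*(\pi)-\epsilon\big)\,d\pi(P)\to0.
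\]
If $\bar Y_n\pm R_n/\sqrt n$ is honest and $0\le x<zV^*(\pi)^{1/2}$, then $P(R_n\le x)\to1$ cannot hold for $\pi$-almost every $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:theta}, $\Var_P(\bar f_j)\le n^{-1}(2j+2j\sum_r\theta_r)$. Hence $\E_PD_n(P)\le Cn^{-1/2}$, and the true law is feasible in \eqref{eq:vhat} with probability at least $1-Cn^{-1/4}$. Honesty follows from the central limit theorem (Lemma \ref{lem:clt}).

(b) On the event $D_n(P_n)<n^{-1/4}$, we have $\widehat V_n\le s_n$, where
\[
s_n=\sup\Big\{\sigma_n^2(P'):P'\in\cC,\ \sum_j2^{-j}|\E_{P'}\bar f_j-\E_{P_n}\bar f_j|<2n^{-1/4}\Big\}.
\]
Choose $P_n'$ within $1/n$ of this supremum. Pass to a subsequence along which $s_n$ tends to its upper limit and $(P'_n)$ has a profile $\pi'$. Then $\E_{P_n}\bar f_j\to\int f_j\,dQ_\pi$ and $\E_{P_n'}\bar f_j\to\int f_j\,dQ_{\pi'}$ for each $j$. It follows that $Q_{\pi'}=Q_\pi$, so $\limsup s_n=V(\pi')\le V^*(\pi)$.

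(c) The first claim is Birkhoff's theorem. Together with the variance bound in (a), it shows that each $\bar f_j$ converges to a constant in $Q_\pi$-probability. Hence $Q_\pi$ is ergodic.

Let $\pi^*$ attain $V^*(\pi)$. Since $Q_\pi$ is an extreme stationary law, almost every ergodic component $\pi'$ of $\pi^*$ has $Q_{\pi'}=Q_\pi$. As $V$ is linear, we may take $\pi^*$ ergodic. Then $\sigma_n^2(P)\to V^*(\pi)$ for $\pi^*$-almost every $P$. For such $P$ we have $P(\widetilde V_n<V^*(\pi)-\epsilon)\to0$. Also, by honesty and Lemma \ref{lem:clt},
\[
\liminf_nP(R_n>x)\ge1-\alpha-\big\{2\Phi(x/V^*(\pi)^{1/2})-1\big\}>0 .
\]
Integrate both statements over $\pi^*$, using dominated convergence and Fatou's lemma. The integrals are the same under $\pi$, because $Q_{\pi^*}=Q_\pi$.
\end{proof}

An exceptional set is unavoidable in (c), since an estimator can be built around any one prescribed trend. Outside such sets, the gap $V^*(\pi)-V(\pi)$ is the cost of not knowing the trend.

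\subsection{Entropy Theorem}

We now bound this gap by the entropy of the trend. For an integer $b\ge1$, let $w_t$ be proportional to $\min(t,b+1-t)$ for $1\le t\le b$ and zero otherwise, with $\sum_tw_t^2=1$. Define
\[
\delta_b=\sum_{r\ge1}\min(r^2/b^2,1)\gamma_r,\qquad
\rho_{b,M}=\sup_{P\in\cC}\E_P\Big(\Big|\sum_tw_t(Y_t-\mu_t)\Big|-M\Big)_+^2 .
\]

\begin{proposition}[Entropy Inequality]\label{prop:ineq}
For every profile $\pi$, every $b\ge1$ and every $M>0$,
\[
V^*(\pi)-V(\pi)\le C\{\delta_b+bM^2h(\pi)+\rho_{b,M}\}.
\]
\end{proposition}

The idea is as follows. If a rival profile attributes more variance to noise, then the true trend predicts part of the rival's noise in every block. The rival's noise is nearly unpredictable from its past, so the trend must supply new information in each block. It has only $h(\pi)$ units of information per observation to supply.

\begin{proof}
Let $Q_{\pi'}=Q_\pi$. The measures $\pi(dP)P(dY)$ and $\pi'(dP')P'(dY)$ have the same $Y$-marginal. Glue them along it to obtain a random triple $(P,P',Y)$.

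\emph{Step 1: blocks.} Put $W_l=\sum_tw_tY_{2lb+t}$ for $1\le l\le N$. Since $|w_{t+1}-w_t|\le Cb^{-3/2}$,
\[
0\le1-\sum_tw_tw_{t+r}=\tfrac12\sum_t(w_t-w_{t+r})^2\le C\min(r^2/b^2,1).
\]
Let $\xi_l=W_l-\E_{P'}W_l$. Invariance of the profiles and Lemma \ref{lem:basic}(i) give
\begin{equation}\label{eq:blockvar}
\E\Var_P(W_l)=V(\pi)+O(\delta_b),\qquad \E\xi_l^2=V(\pi')+O(\delta_b).
\end{equation}

\emph{Step 2: reduction to a prediction problem.} Let $Z=(Z_t)_{1\le t\le(2N+1)b}$, where $Z_t=\epsilon\lfloor\mu_t(P)/\epsilon\rfloor$, and let $m_l=\sum_tw_tZ_{2lb+t}$. Then $m_l$ is a function of $P$ and $|m_l-\E_PW_l|\le\epsilon\sqrt b$. Therefore
\[
\E(W_l-m_l)^2\le\E\Var_P(W_l)+b\epsilon^2.
\]
Let $\mathcal G_l=\sigma(P',W_1,\dots,W_{l-1})$ and $\mathcal H_l=\mathcal G_l\vee\sigma(Z)$. The variables $W_l-m_l$ and $\xi_l$ differ by an $\mathcal H_l$-measurable quantity, so $\E(W_l-m_l)^2\ge\E\xi_l^2-\|\E[\xi_l|\mathcal H_l]\|_2^2$. With \eqref{eq:blockvar}, this gives
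\begin{equation}\label{eq:pred}
V(\pi')-V(\pi)\le C\delta_b+b\epsilon^2+\|\E[\xi_l|\mathcal H_l]\|_2^2 .
\end{equation}

\emph{Step 3: the information bound.} Let $\zeta_l$ be $\xi_l$ clipped to $[-M,M]$. The map $\E[\cdot|\mathcal H_l]-\E[\cdot|\mathcal G_l]$ is an orthogonal projection, so
\[
\|\E[\xi_l|\mathcal H_l]\|_2\le\|\E[\xi_l|\mathcal G_l]\|_2+\|\E[\zeta_l|\mathcal H_l]-\E[\zeta_l|\mathcal G_l]\|_2+\rho_{b,M}^{1/2}.
\]
Given $P'$, the data have law $P'$, and the blocks are separated by more than $b$ steps. By Lemma \ref{lem:basic}(i) and monotonicity of $\gamma$, the square of the first term is at most $4b\gamma_b\le12\delta_b$. By Pinsker's inequality, the square of the second is at most $2M^2I(Z;W_l\mid\mathcal G_l)$, where $I$ is conditional mutual information. The chain rule gives, as $N\to\infty$,
\[
\sum_{l=1}^NI(Z;W_l\mid\mathcal G_l)=I(Z;W_1,\dots,W_N\mid P')\le H(Z)\le(2N+1)b\{h(\pi)+o(1)\}.
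\]
Average \eqref{eq:pred} over $l$, let $N\to\infty$, and then let $\epsilon\to0$.
\end{proof}

To state a converse, let $(\Omega,\nu,T)$ be an ergodic invertible measure-preserving system on a standard probability space. We regard it as the source of the non-stationarity. A \emph{model driven by $T$} is a measurable map $\omega\mapsto P_\omega\in\cC$ with $P_{T\omega}=SP_\omega$. The local law of the data at time $t$ is then a function of the unobserved state $T^t\omega$.

\begin{theorem}[Entropy Theorem]\label{thm:entropy}
\leavevmode
\begin{enumerate}
\item[(a)] If $h(\pi)=0$, then $V^*(\pi)=V(\pi)$. The estimator $\widehat V_n$ is consistent for every array with a zero-entropy trend. If also $\liminf\sigma_n^2>0$, the honest interval of Theorem \ref{thm:bound} has coverage tending to $1-\alpha$.
\item[(b)] There exists an estimator that is consistent at $P_\omega$, for every model driven by $T$ and $\nu$-almost every $\omega$, if and only if $T$ has zero entropy. The estimator $\widehat V_n$ has this property for all zero-entropy systems simultaneously.
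\end{enumerate}
\end{theorem}

\begin{proof}
(a) For fixed $b$, the moment bound gives $\rho_{b,M}\to0$ as $M\to\infty$. Also $\delta_b\to0$ by dominated convergence. Proposition \ref{prop:ineq} thus gives $V^*(\pi)=V(\pi)$. Every subsequence of an array with a zero-entropy trend has a further subsequence with such a profile. Along it, Theorem \ref{thm:bound}(a) and (b) give $\widehat V_n-\sigma_n^2=o_P(1)$. The coverage statement follows from Lemma \ref{lem:clt}.

(b) Suppose $T$ has zero entropy. The law $\pi$ of $P_\omega$ is an ergodic profile whose trend process is a factor of $T$. Hence $h(\pi)=0$, and (a) applies to almost every $P_\omega$.

Now suppose $T$ has positive entropy. Sinai's theorem \cite{sinai} states that every finite-valued i.i.d.\ process whose entropy is at most that of $T$ is a factor of $T$. So for some $p\in(0,1/2]$ there is a measurable $A:\Omega\to\{0,1\}$ such that the variables $A(T^t\omega)$ are i.i.d.\ Bernoulli$(p)$. Consider two models with independent Bernoulli observations. In the first, $\mu_t=\frac14+\frac12A(T^t\omega)$ and $\sigma_n^2=3/16$. In the second, $\mu_t=\frac14+\frac p2$ and $\sigma_n^2$ is a constant larger than $3/16$. After averaging over $\omega$, both models give the same i.i.d.\ law. An estimator consistent in both would have two different limits in probability under this law.
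\end{proof}

The theorem also evaluates $V^*$ for many trends of positive entropy. If $Q_\pi=Q_{\pi_0}$ and $h(\pi_0)=0$, then $V^*(\pi)=V(\pi_0)$. For instance, suppose the trend is a zero-entropy sequence plus a realization of a weakly dependent process, and that this process can be absorbed into the noise without leaving $\cC$. The best one can do is to count that component as noise.

The estimator $\widehat V_n$ uses the bound $\theta$. The next example shows that some such input is necessary.

\begin{example}[A bound on the dependence is needed]\label{ex:adapt}
Let $P^{(k)}$ be the law of $Y_t=\eta_{\lceil t/k\rceil}+\varepsilon_t$, where all $\eta_j$ and $\varepsilon_t$ are independent and uniform on $\{\pm\frac12\}$. This law is finitely dependent, and $\sigma_n^2\to(k+1)/4$. An estimator that is conservative on every class $\cC(\infty,\theta)$ exceeds $k/8$ with $P^{(k)}$-probability at least $1-1/k$ for all large $n$. Let $k=k_n\to\infty$ slowly, and for each $n$ fix a value of $\eta$ for which the conditional probability is at least $1-1/k_n$. We obtain an independent array with variance $1/4$ and $o(n)$ jumps on which the estimator diverges.
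\end{example}

\subsection{The Price of Positive Entropy}

Define the largest unavoidable excess variance at entropy $h$ by
\[
\Delta(h)=\sup\{V^*(\pi)-V(\pi):\pi\text{ ergodic},\ h(\pi)\le h\}.
\]
For bounded independent data, Proposition \ref{prop:ineq} with $b=1$ and $M=2$ gives $\Delta(h)\le Ch$. Under dependence the price is higher, and its exponent stops improving once the coefficients decay like $r^{-5}$.

\begin{theorem}[Price of Entropy]\label{thm:price}
Let $q=\infty$ and $\theta_r=\theta_1r^{-a}$, with $\theta_1>0$ and $a>1$. Put
\[
\kappa=\min\Big\{\frac{a-1}{a+1},\frac23\Big\}.
\]
For all sufficiently small $h>0$,
\[
\frac{c\,h^\kappa}{\log(1/h)}\le\Delta(h)\le Ch^\kappa\log^2(1/h).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $s=\min\{(a-1)/2,2\}$, so that $\kappa=s/(1+s)$. For $b\ge2$ we have $\delta_b\le Cb^{-s}\log b$. Take $M$ to be a large constant multiple of $\log b$. Lemma \ref{lem:tail} gives $\rho_{b,M}\le Cb^{-s}\log b$. By Proposition \ref{prop:ineq},
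\[
\Delta(h)\le C(bh+b^{-s})\log^2b,
\]
and we choose $b=\lceil h^{-1/(1+s)}\rceil$.

\emph{A block construction.} Let $\lambda$ be a distribution over laws $p$ on $[-1,1]^N$ that satisfy \eqref{eq:theta}. Draw an i.i.d.\ two-sided sequence of laws from $\lambda$, concatenate independent blocks with these laws, and shift by a uniform element of $\{1,\dots,N\}$. Each concatenation lies in $\cC$. Indeed, $F$ and $G$ in \eqref{eq:theta} are conditionally independent given the block containing $t$, so the inequality reduces to that block.

The resulting profile $\pi$ is a factor of a tower over a Bernoulli shift, so it is ergodic. The law $Q_\pi$ depends only on $\int p\,d\lambda$, and
\[
V(\pi)=\frac1N\int\Var_p\Big(\sum_{t=1}^NY_t\Big)d\lambda(p).
\]
If $\lambda$ has finite support, then $h(\pi)\le H(\lambda)/N$.

\emph{Lower bound from rare shifts.} Let $N$ be large and $\eta=\theta_N/2$. Let $p'$ give probability $\eta$ to $(1,\dots,1)$ and $1-\eta$ to $(0,\dots,0)$. The covariance in \eqref{eq:theta} is at most $2\eta k\|F\|_\infty\Lip(G)$, so $p'$ is admissible. The profile built from $p'$ alone has variance $N\eta(1-\eta)\ge cN^{1-a}$.

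The same $p'$ is a mixture of two point masses. The profile built from this mixture has variance zero and entropy at most $CN^{-a-1}\log N$. Choosing $N$ of order $\{\log(1/h)/h\}^{1/(a+1)}$ yields
\[
\Delta(h)\ge c\{h/\log(1/h)\}^{(a-1)/(a+1)}.
\]

\emph{Lower bound from small shifts.} It remains to prove that $\Delta(h)\ge ch^{2/3}/\log(1/h)$. We first write one Gaussian vector as a trend plus noise in two ways. We then replace one of the trends by a finite code.

Let $L$ be large, $D=1/(2L^2)$ and $e=L^{-1/2}(1,\dots,1)^\top\in\mathbb R^L$. Let $\Lambda$ be the path Laplacian, given by $x^\top\Lambda x=\sum_{t<L}(x_{t+1}-x_t)^2$. Its kernel is spanned by $e$, and its other eigenvalues lie in $[4/L^2,4]$. Hence the matrices
\[
\Gamma=(1+D)I-\Lambda/8,\qquad \Gamma'=\Lambda/8-D(I-ee^\top)
\]
are positive semidefinite, and
\begin{equation}\label{eq:two}
N(0,Dee^\top)*N(0,I)=N(0,\Gamma')*N(0,\Gamma).
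\end{equation}
On each side we regard the first factor as the trend. The noise on the left is independent. The noise on the right is $1$-dependent, and its sum has the larger variance $L(1+D)$.

We join $m$ blocks of length $L$, so that $N=mL$, and let $m\to\infty$ with $L$ fixed. There is a list of $J=\lceil e^{2mD}\rceil$ vectors in $\mathbb R^m$ with the following property. If $U$ is uniform on the list, then the law of $U+N(0,I_m)$ is within $\epsilon_m$ of $N(0,(1+D)I_m)$ in total variation, where $\epsilon_m$ decays exponentially in $m$.

This is the soft covering lemma \cite{wyner,hv}, and we recall its proof. Draw the list i.i.d.\ from $N(0,DI_m)$. Let $\ell(u,\cdot)$ be the density of $N(u,I_m)$ with respect to $N(0,(1+D)I_m)$. Split $\ell$ according to whether it exceeds $e^{mD}$, and use a variance bound for the lower part. The expected $L_1$ error is at most
\[
(e^{mD}/J)^{1/2}+2\Pr\{\log\ell(U_0,U_0+\varepsilon)>mD\},
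\]
where $U_0\sim N(0,DI_m)$ and $\varepsilon\sim N(0,I_m)$ are independent. The logarithm is a sum of $m$ i.i.d.\ variables with an exponential moment and mean $\frac12\log(1+D)<D$. Both terms are therefore exponentially small.

To obtain bounded data, set $K=(24\log L)^{1/2}$ and $\tau=\min(\theta_1,1)/(4K)$. Apply the map $\varphi(x)=\tau\max\{-K,\min(x,K)\}$ to each coordinate. Let $\pi$ be the profile built from the laws of
\[
\varphi\big((u_1e,\dots,u_me)+N(0,I_N)\big),
\]
with $u$ uniform on the list. These laws have independent coordinates, and $\Lip(\varphi)=\tau$. For large $m$,
\begin{equation}\label{eq:first}
V(\pi)\le\tau^2,\qquad h(\pi)\le\frac{\log J}{N}\le2L^{-3}.
\end{equation}
Denote the mixture of these laws by $Q^1$.

We now represent $Q^1$ with a larger variance. Let $U'\sim N(0,I_m\otimes\Gamma')$ and $Y^0=\varphi(U'+N(0,I_m\otimes\Gamma))$. Given $U'$, the vector $Y^0$ is $1$-dependent and bounded by $\theta_1/4$. It therefore satisfies \eqref{eq:theta} with coefficient $\theta_1/2$ at lag one and zero at larger lags.

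Each Gaussian coordinate is unconditionally centered with variance at most $2$. Clipping it at $K$ changes it by at most $Ce^{-K^2/8}=CL^{-3}$ in $L_2$. The $m$ blocks are independent given $U'$, so for large $L$,
\begin{equation}\label{eq:second}
\frac1N\E\Var\Big(\sum_tY_t^0\Bigm|U'\Big)\ge\tau^2\big(\sqrt{1+D}-CL^{-5/2}\big)^2\ge\tau^2(1+3D/4).
\end{equation}

By \eqref{eq:two} and the choice of the list, we can couple $(U',Y^0)$ with $Y^1\sim Q^1$ so that $\Pr(Y^0\ne Y^1)\le\epsilon_m$. Call $U'$ good if $\Pr(Y^0\ne Y^1\mid U')\le\sqrt{\epsilon_m}$. This fails with probability at most $\sqrt{\epsilon_m}$. Let $p'$ be the conditional law of $Y^1$ given $U'$ when $U'$ is good, and the point mass at $Y^1$ otherwise. Then $\E p'=Q^1$ exactly.

For good $U'$, replacing $Y^0$ by $Y^1$ changes the dependence coefficients by at most $C\sqrt{\epsilon_m}$. This is below $\theta_N/2$ for large $m$, since $\theta_N$ decays only polynomially. Hence $p'$ is always admissible. Passing to $p'$ changes the left side of \eqref{eq:second} by at most $CN\sqrt{\epsilon_m}$, which tends to zero. For large $m$, the profile $\pi'$ built from $p'$ thus satisfies $Q_{\pi'}=Q_\pi$ and $V(\pi')\ge\tau^2(1+D/2)$. Comparison with \eqref{eq:first} gives
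\[
\Delta(2L^{-3})\ge\tau^2D/2\ge cL^{-2}/\log L .
\]
Taking $L=\lceil(2/h)^{1/3}\rceil$ completes the proof.
\end{proof}

\subsection{Bootstrap Inference with an Unknown Trend}

The estimator \eqref{eq:vhat} solves an infinite-dimensional optimization problem. We now give a bootstrap that is simple to implement and does not use $\theta$. As Example \ref{ex:adapt} requires, its consistency depends on a quantitative condition on the trend.

Let $B_1,\dots,B_m$ be the sums over consecutive blocks of length $b$, where $m=\lfloor n/b\rfloor$. A \emph{forecast} of $B_l$ is any function $g_l\in[-b,b]$ of the first $l-2$ blocks. With independent standard Normal multipliers $e_l$, the bootstrap sum $n^{-1/2}\sum_le_l(B_l-g_l)$ is conditionally Normal with variance
\[
\widetilde V_n=\frac1n\sum_{l=1}^m(B_l-g_l)^2 .
\]

One choice of forecast is the exponentially weighted average \cite{cbl}. Take a countable library of candidate trends $f\in[-1,1]^n$, with prior probabilities $\varpi(f)>0$ and block sums $f^{(l)}$. Let $B_l'$ be $B_l$ clipped to $[-2b,2b]$. The forecast $g_l$ is the average of $f^{(l)}$ with weights proportional to
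\[
\varpi(f)\exp\Big\{-\frac1{18b^2}\sum_{k<l,\ l-k\text{ even}}(B_k'-f^{(k)})^2\Big\}.
\]

\begin{theorem}[Forecast-Centered Bootstrap]\label{thm:boot}
Let $b\to\infty$ and $b=o(\sqrt n)$. For every array and all forecasts,
\begin{equation}\label{eq:ident}
\widetilde V_n=\sigma_n^2+\frac1n\sum_l(g_l-\E B_l)^2+o_P(1).
\end{equation}
In particular, $\widetilde V_n$ is conservative. For the exponentially weighted forecast,
\[
\widetilde V_n\le\sigma_n^2+C\inf_f\Big\{\frac bn\sum_{t=1}^n(\mu_t-f_t)^2+\frac{b^2}n\log\frac1{\varpi(f)}\Big\}+o_P(1).
\]
\end{theorem}

\begin{proof}
Write $\xi_l=B_l-\E B_l$ and $d_l=\E B_l-g_l$, so that $|d_l|\le2b$. By Lemma \ref{lem:basic}(i),
\[
\frac1n\sum_l\E\xi_l^2=\sigma_n^2+O\Big(\frac bn+\sum_r\min(r/b,1)\gamma_r\Big)=\sigma_n^2+o(1).
\]
By Lemma \ref{lem:clt}, the variables $\xi_l^2/b$ are asymptotically uniformly integrable. The same lemma shows that their truncations at any fixed level have pairwise covariances tending to zero uniformly. Chebyshev's inequality gives $n^{-1}\sum_l\xi_l^2=\sigma_n^2+o_P(1)$.

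For the cross term $n^{-1}\sum_ld_l\xi_l$, subtract $\E[\xi_l|\cF_{(l-2)b}]$ from $\xi_l$. These conditional means contribute at most $2b\theta_b=o(1)$ in $L_1$. What remains is a sum of two martingales, over odd and even $l$. Each has $L_2$ norm at most $Cn^{-1}(mb^3)^{1/2}\le Cb/\sqrt n$. This proves \eqref{eq:ident}.

The function $x\mapsto\exp\{-x^2/(18b^2)\}$ is concave on $[-3b,3b]$. Apply Jensen's inequality to the weights and telescope their normalizing constants over each parity. For every $f$, this yields
\[
\sum_l(B_l'-g_l)^2\le\sum_l(B_l'-f^{(l)})^2+36b^2\log\{1/\varpi(f)\}.
\]
On the right, use $|B_l'-f^{(l)}|\le|B_l-f^{(l)}|$. Then apply \eqref{eq:ident} with the nonrandom forecasts $f^{(l)}$, followed by the Cauchy--Schwarz inequality. On the left, $|B_l-B_l'|\le(|\xi_l|-b)_+$, so uniform integrability gives $n^{-1}\sum_l(B_l-B_l')^2=o_P(1)$. The triangle inequality in $\mathbb R^m$ finishes the proof.
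\end{proof}

Suppose, for example, that a family of trends can be approximated uniformly, with mean squared error $o(1)$, by libraries of size $e^{o(n)}$. With a uniform prior and $b\to\infty$ slowly enough, the bootstrap is consistent on the whole family. It remains conservative for all other trends.

\subsection{Sample Splitting for Regression Coefficients}\label{sec:reg}

We return to the problem of \cite{lunde}. Observations at times $t\le0$ are used to select a model $\hat m$, and those at times $1,\dots,n$ are used for inference. There is no gap between the two sets. In this section $(\cF_t)$ is the filtration of the full data.

For a model $m$, let $\psi_t$ collect the products of the selected covariates with each other and with the response. Let $\bar\psi$ be its average over the inference set. A coefficient of the projection parameter and its least squares estimate can be written as $\beta_{m,n}=g(\E\bar\psi)$ and $\hat\beta_{m,n}=g(\bar\psi)$, for a rational function $g$. Put $u_n=\nabla g(\E\bar\psi)$ and $\hat u=\nabla g(\bar\psi)$. Apply \eqref{eq:vhat} to the series $\hat u^\top\psi_t/|\hat u|$, where $|\cdot|$ is the Euclidean norm, and set
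\[
C_{m,n}=\hat\beta_{m,n}\pm z\,|\hat u|\,(\widehat V_n/n)^{1/2}.
\]

\begin{theorem}[Inference after Sample Splitting]\label{thm:reg}
Let $\hat m$ be $\cF_0$-measurable, with $P(\hat m\in\mathcal M^*)\to1$ for a fixed finite set $\mathcal M^*$. Assume the following for each $m\in\mathcal M^*$.
\begin{enumerate}
\item[A1] For every unit vector $u$, the series $u^\top\psi_t$ is bounded by $1$ in $L_q$ and satisfies \eqref{eq:theta} for $(\cF_t)$.
\item[A2] The smallest eigenvalue of the expected average Gram matrix, and $n\Var(u_n^\top\bar\psi)$, are bounded away from zero.
\end{enumerate}
Then $\liminf_nP(\beta_{\hat m,n}\in C_{\hat m,n})\ge1-\alpha$, and the interval has length $O_P(n^{-1/2})$. If every coordinate of $\psi_t$ has a zero-entropy trend for each $m\in\mathcal M^*$, then the coverage tends to $1-\alpha$.
\end{theorem}

\begin{proof}
Fix $m\in\mathcal M^*$. Lemma \ref{lem:basic} gives $\bar\psi-\E\bar\psi=O_P(n^{-1/2})$. By A1 and A2, $g$ has bounded first and second derivatives near $\E\bar\psi$, and $|u_n|$ is bounded away from zero. Hence
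\[
\hat\beta_{m,n}-\beta_{m,n}=u_n^\top(\bar\psi-\E\bar\psi)+O_P(n^{-1}),\qquad \frac{\hat u}{|\hat u|}-\frac{u_n}{|u_n|}=O_P(n^{-1/2}).
\]
Let $P_n\in\cC$ be the law of the series $u_n^\top\psi_t/|u_n|$. Using $\hat u$ in place of $u_n$ changes $\bar f_j$ by at most $j\,O_P(n^{-1/2})$, with a factor that does not depend on $j$. Thus $D_n(P_n)<n^{-1/4}$ still holds with probability tending to one. The bounds on $\widehat V_n$ in Theorems \ref{thm:bound} and \ref{thm:entropy} used only this event. So $\widehat V_n\ge\sigma_n^2(P_n)$ with probability tending to one, and $\widehat V_n$ is consistent if $(P_n)$ has a zero-entropy trend. The latter holds under the last hypothesis, as one sees by passing to subsequences along which $u_n$ converges.

Lemma \ref{lem:clt}, with $F$ the indicator of $\{\hat m=m\}$, now gives
\[
P(\beta_{m,n}\in C_{m,n},\ \hat m=m)\ge(1-\alpha)P(\hat m=m)+o(1),
\]
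with equality when $\widehat V_n$ is consistent. Sum over $m\in\mathcal M^*$. The length bound holds because $\widehat V_n\le C$.
\end{proof}

For sub-exponential coordinates, the $\theta$-preservation result of \cite{lunde} gives A1, after rescaling, whenever the raw data have $\theta$-coefficients $O(r^{-a})$ with $a>1$. The bootstrap result there assumes $a>4$ and a constant mean.

\section{Discussion}

Given moment and dependence bounds, the trend is the only obstacle to exact inference for an average, and its entropy controls the size of the obstacle. Zero entropy costs nothing asymptotically, even when the mechanism generating the trend is unknown. Every source of positive entropy can produce a loss, whose worst-case order is given by Theorem \ref{thm:price}.

Our results have the following limits. The converse in Theorem \ref{thm:entropy} concerns all models driven by a system, and does not say that each individual profile of positive entropy has a gap. The lower bound on interval length applies to intervals centered at the sample mean. The two sides of Theorem \ref{thm:price} differ by logarithmic factors. Finally, we do not have a computationally efficient estimator that attains $V^*$ for every profile.

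\appendix
\section*{Appendices}

\section{Properties of the Class $\cC$}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] Let $P\in\cC$, let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and put $X_t=\varphi(Y_t)-\E\varphi(Y_t)$. For $r\ge1$,
\[
\|\E[X_{t+r}|\cF_t]\|_1\le\theta_r,\qquad\|\E[X_{t+r}|\cF_t]\|_2^2\le4\gamma_r,\qquad|\E X_tX_{t+r}|\le2\gamma_r .
\]
\item[(ii)] The class $\cC$ is weakly compact. The maps $\mu_t$ and $v(P)=\Var_P(Y_0)+2\sum_{r\ge1}\Cov_P(Y_0,Y_r)$ are continuous on it.
\item[(iii)] Uniformly on $\cC$, we have $\sigma_n^2(P)\le C$ and $\sigma_n^2(P)-\int v\,d\pi_n(P)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound is \eqref{eq:theta}, with $F$ the sign of the conditional mean. The conditional mean also has $L_q$ norm at most $2$. Interpolation gives the second bound, and shows that its $L_{q/(q-1)}$ norm is at most $2\gamma_r$. H\"older's inequality with $\varphi(Y_t)$ gives the third.

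(ii) The moment bound gives tightness and uniform integrability of $Y_t^2$, and it is preserved under weak limits. It suffices to check \eqref{eq:theta} for continuous $F$ depending on finitely many coordinates. For such $F$, the covariance converges along weakly convergent sequences. Hence $\cC$ is closed. Means and covariances are continuous by uniform integrability, and the series defining $v$ converges uniformly by (i).

(iii) Both claims follow from (i). The difference is at most $4\sum_r\min(r/n,1)\gamma_r$ in absolute value.
\end{proof}

\section{A Conditional Central Limit Theorem}

The next lemma is of the type proved in \cite{dm}, and its proof follows the Lindeberg method of \cite{rio}. We include it because we need uniformity over $\cC$. It holds for any filtration to which $(Y_t)$ is adapted and for which \eqref{eq:theta} holds.

\begin{lemma}\label{lem:clt}
Let $A_n=\sum_{t=1}^n(Y_t-\mu_t)$ and $Z\sim N(0,1)$. For every bounded continuous $f$,
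\[
\E[Ff(A_n/\sqrt n)]-\E F\cdot\E f(\sigma_nZ)\to0,
\]
uniformly over $P\in\cC$ and $\cF_0$-measurable $F\in[0,1]$. Moreover,
\[
\lim_{K\to\infty}\limsup_n\sup_{P\in\cC}\E(A_n^2/n-K)_+=0.
\]
\end{lemma}

\begin{proof}
The last claim follows from the first with $F=1$ and $f(x)=x^2\wedge K$, since $\E A_n^2/n=\sigma_n^2\le C$. By a subsequence argument and L\'evy's continuity theorem, it suffices to treat $f(x)=e^{i\lambda x}$.

Clip $Y_t$ at a level $K$. The remainders tend to zero in $L_2$ uniformly as $K\to\infty$, and their covariances are at most $2\gamma_r$ by Lemma \ref{lem:basic}(i). Their normalized sum is therefore uniformly small in $L_2$. We may thus assume that $X_t=Y_t-\mu_t$ is bounded. Constants below may depend on this bound and on $\lambda$.

Put $u=\lambda/\sqrt n$, $E_t=Fe^{iuA_t}$ and $\phi_t=\E E_t$, with $A_0=0$. Then
\begin{gather*}
\phi_t-\phi_{t-1}=iu\,\E[E_{t-1}X_t]-\tfrac12u^2\E[E_{t-1}X_t^2]+O(|u|^3),\\
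\E[E_{t-1}X_t]=\E[FX_t]+\sum_{r=1}^{t-1}\E[(E_{t-r}-E_{t-r-1})X_t].
\end{gather*}
Fix an integer $R$ and let $t>2R$. By \eqref{eq:theta}, $|\E[FX_t]|\le\theta_t$, and each term with $r>R$ is $O(|u|\theta_r)$. A term with $r\le R$ equals
\[
iu\,\E[E_{t-2R}X_{t-r}X_t]+O(Ru^2)=iu\,\phi_{t-1}\E[X_{t-r}X_t]+O(|u|\theta_R+Ru^2).
\]
In the same way, $\E[E_{t-1}X_t^2]=\phi_{t-1}\E X_t^2+O(\theta_R+R|u|)$.

Let $v_t=\Var A_t-\Var A_{t-1}$, which is bounded, and let $\epsilon_R=R\theta_R+\sum_{r>R}\theta_r$. We have shown that
\[
\phi_t=\phi_{t-1}(1-u^2v_t/2)+O(|u|\theta_t+u^2\epsilon_R+R^2|u|^3).
\]
For $t\le2R$, the same identity holds with error $O(|u|)$. Multiply by the bounded factor $\exp(u^2\Var A_t/2)$ and telescope to obtain
\[
\phi_ne^{\lambda^2\sigma_n^2/2}-\E F=O(\epsilon_R+R^2/\sqrt n).
\]
Since $\theta$ is non-increasing and summable, $\epsilon_R\to0$ as $R\to\infty$.
\end{proof}

\section{A Tail Bound for Block Sums}

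\begin{lemma}\label{lem:tail}
Under the assumptions of Theorem \ref{thm:price}, for all $b\ge1$ and $M\ge1$,
\[
\rho_{b,M}\le C\big(be^{-cM}+Mb^{-(a-1)/2}\big).
\]
\end{lemma}

\begin{proof}
Let $A=\sqrt b\sum_tw_t(Y_t-\mu_t)$. Its coefficients are bounded, so $|A|\le Cb$. Fix $y\ge M\sqrt b$ and put $s=\lfloor y/M\rfloor\ge1$. Cut $\{1,\dots,b\}$ into consecutive pieces of length $s$, except possibly for a shorter last piece. Let $s_i$ be their lengths and $\eta_i$ their contributions to $A$, so that $|\eta_i|\le Cs$.

Consider the pieces of one parity. Let $\mathcal A_i$ be the $\sigma$-field of the data up to the end of the previous piece of that parity, taken to be trivial for the first piece. On the cube, $\eta_i$ and $\eta_i^2$ have Lipschitz constants at most $C$ and $Cs$. Hence \eqref{eq:theta} gives
\[
\|\E[\eta_i|\mathcal A_i]\|_1\le Cs_i\theta_s,\qquad\|\E[\eta_i^2|\mathcal A_i]-\E\eta_i^2\|_1\le Css_i\theta_s .
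\]
Also $\sum_i\E\eta_i^2\le Cb\le Cy^2/M$. By Markov's inequality, outside an event of probability at most $Cb\theta_s/y$,
\[
\sum_i|\E[\eta_i|\mathcal A_i]|\le y/4,\qquad\sum_i\E[\eta_i^2|\mathcal A_i]\le Cy^2/M .
\]

Freedman's inequality \cite{freedman} states the following. For a martingale started at zero with increments bounded by $R$, the probability that its absolute value reaches $x$ while its predictable variance is at most $v$ does not exceed $2\exp\{-x^2/(2v+2Rx)\}$. Apply it to $\sum_i(\eta_i-\E[\eta_i|\mathcal A_i])$ with $x=y/4$, for each parity. This gives
\[
P(|A|>y)\le4e^{-cM}+CM^ab\,y^{-a-1}.
\]
Finally,
\[
\frac1b\E(|A|-M\sqrt b)_+^2\le\frac2b\int_{M\sqrt b}^{\infty}y\,P(|A|>y)\,dy .
\]
The integrand vanishes for $y>Cb$, and the lemma follows on inserting the tail bound.
\end{proof}

\end{document}
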